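\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arsinh}{arsinh}
\begin{document}

\title{Kantorovich's theorem on Newton's method for generalized equations under a hyperbolic majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Kantorovich theorem for the generalized equation $F(x)+T(x)\ni0$, with $T$ maximal monotone on a Hilbert space, in which the variation of $F'$ is measured by a hyperbolic distance between monotone operators instead of the operator norm. The hypothesis is strictly weaker than the usual majorant condition, yet it gives the same convergence criterion, a priori error bounds and uniqueness ball. The criterion is optimal for every majorant function. As applications, the threshold for the undamped proximal Newton method on quasi-self-concordant functions is raised from $0.35482$ to its optimal value $1$, and holomorphic monotone mappings are shown to satisfy a convergence test, with optimal constant $2\log2-1$, that involves no bound on higher derivatives.
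\end{abstract}

\section{Introduction}\label{sec:int}
The subject of this paper is the generalized equation
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni0,
\end{equation}
where $H$ is a Hilbert space, $F:\Omega\to H$ is continuously differentiable on an open set $\Omega\subseteq H$, and $T:H\rightrightarrows H$ is maximal monotone. Nonlinear equations, complementarity problems, variational inequalities and composite minimization problems all take this form. Starting from $x_0$, Newton's method linearizes $F$ and leaves $T$ unchanged:
\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni0,\qquad k=0,1,\ldots.
\end{equation}

L.~V. Kantorovich \cite{Kantorovich} treated the case $T\equiv\{0\}$ without presupposing a solution. S.~M. Robinson \cite{Robinson72} carried this result over to cone inclusions, N.~H. Josephy \cite{Josephy} to variational inequalities that are strongly regular in the sense of \cite{Robinson80}, and L.~U. Uko \cite{Uko} to maximal monotone $T$. In another line of work, the Lipschitz condition on $F'$ was replaced by comparison with a scalar majorant function $f$; see \cite{FerreiraSvaiter,Wang,Zabrejko}.

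G.~N. Silva \cite[Theorem~4]{Silva} combined the two lines. He assumes that $\langle F'(x_0)u,u\rangle\geq\mu\|u\|^2$ for some $\mu>0$ and that, with $r=\|x-x_0\|$ and $s=\|y-x\|$,
\begin{equation}\label{eq:old}
\mu^{-1}\|F'(y)-F'(x)\|\leq f'(r+s)-f'(r),\qquad \|x_1-x_0\|\leq f(0),
\end{equation}
where $f'$ is convex and strictly increasing and $f'(0)=-1$. If $f$ has a zero, then \eqref{eq:newton} converges and is majorized by Newton's sequence for $f$. Later, Argyros and George \cite{ArgyrosGeorge} restricted the domain on which the majorant condition is needed (see also \cite{UkoArgyros}), and Ferreira and Silva \cite{FerreiraSilva} replaced monotonicity by strong regularity in Banach spaces. Metrically regular problems are treated in \cite{Cibulka}, and a semismooth$^*$ method in \cite{Roubal}.

The theorems of \cite{ArgyrosGeorge,FerreiraSilva,Silva} compare every change of $F'$ with one regularity constant computed at $x_0$. A change in a direction where $F'$ is large therefore counts as much as a change that drives $F'$ towards singularity. We show that this is unnecessary. The first inequality in \eqref{eq:old} can be replaced by
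\begin{equation}\label{eq:new}
\big\langle[F'(y)-F'(x)]u,w\big\rangle^2\leq\frac{[f'(r+s)-f'(r)]^2}{f'(r)f'(r+s)}\,\langle F'(x)u,u\rangle\,\langle F'(y)w,w\rangle,\qquad u,w\in H,
\end{equation}
with the same $f$, the first step being measured in the norm induced by $F'(x_0)/\mu$. The derivative $F'$ need not be symmetric, and $-f'$ need only be log-concave rather than concave. After a normalization that does not change the iterates, \eqref{eq:old} implies our hypotheses. On the other hand, our theorem covers problems in which $\|F'(x_0)^{-1}[F'(x_1)-F'(x_0)]\|>1$ in every operator norm, so that no argument based on Banach's perturbation lemma at $x_0$ gets past the first iterate.

Norms induced by the derivative are a familiar tool. They underlie self-concordance \cite{NN}, its variants \cite{Bach,SunTranDinh,TranDinhSunLu} and Deuflhard's affine conjugate theory \cite{Deuflhard}; a recent use for nonsymmetric Jacobians is in \cite[Section~4.4.2]{Accelerated}. The point of \eqref{eq:new} is that $u$ is measured at $x$ and $w$ at $y$. This produces a cancellation (Lemma~\ref{le:error}), thanks to which changing the norm at each iteration costs nothing. The invariant sets in the proof are modelled on \cite{FerreiraSvaiter}, the use of the monotonicity of $T$ follows \cite{Silva,Uko}, and the a posteriori bound is of the type given by Miel \cite{Miel}.

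Section~\ref{sec:pre} introduces the hyperbolic distance. Section~\ref{sec:main} contains the main theorem, its proof and its optimality, together with a variant for Banach spaces. In Section~\ref{sec:special} we derive the special cases and compare them with earlier results. Section~\ref{sec:final} describes the limits of what is proved.

\section{Preliminaries}\label{sec:pre}
Throughout, $H$ is a real Hilbert space, and $B(x,t)$ and $B[x,t]$ are its open and closed balls. For a bounded linear operator $A$ on $H$ put $\widehat A=\frac12(A+A^*)$. We call $A$ \emph{monotone} if $\langle Au,u\rangle\geq0$ for all $u$, and \emph{coercive} if $\langle Au,u\rangle\geq c\|u\|^2$ for some $c>0$ and all $u$. A monotone $A$ defines the seminorm
\[
\|u\|_A:=\langle Au,u\rangle^{1/2}=\langle\widehat Au,u\rangle^{1/2}.
\]
The next lemma collects standard facts; see \cite[Chapter~II]{Brezis}.

\begin{lemma}\label{le:minty}
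Let $T$ be maximal monotone and let $A$ be bounded, linear and monotone. Then $T$ has closed graph and $A+T$ is maximal monotone. If $A$ is coercive, then for each $z\in H$ there is exactly one $y$ with $z\in Ay+T(y)$.
\end{lemma}

\begin{definition}
For monotone bounded linear operators $A$ and $B$, let $\delta(A,B)$ be the least $\theta\geq0$ such that
\begin{equation}\label{eq:delta}
|\langle(B-A)u,w\rangle|\leq2\sinh(\theta/2)\,\|u\|_A\|w\|_B,\qquad u,w\in H,
\end{equation}
and let $\delta(A,B)=\infty$ if there is no such $\theta$.
\end{definition}

For positive numbers, $\delta(a,b)=|\log(a/b)|$. For complex numbers with positive real part, acting on $\mathbb C=\mathbb R^2$, it is the Poincar\'e distance of the right half-plane. Matrix versions of this geometry go back to Siegel \cite{Siegel}. We need two of its properties, and prove them directly.

\begin{lemma}\label{le:norms}
If $\delta(A,B)\leq\theta<\infty$, then $e^{-\theta/2}\|u\|_A\leq\|u\|_B\leq e^{\theta/2}\|u\|_A$ for all $u\in H$.
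\end{lemma}
\begin{proof}
Let $a=\|u\|_A$, $b=\|u\|_B$ and $c=e^{\theta/2}$. With $w=u$, \eqref{eq:delta} gives $|b^2-a^2|\leq(c-1/c)ab$. Thus $(b-ca)(b+a/c)\leq0$ and $(a-cb)(a+b/c)\leq0$, so $b\leq ca$ and $a\leq cb$.
\end{proof}

\begin{lemma}\label{le:path}
Let $A(\tau)$, $\tau\in[0,1]$, be a continuously differentiable path of coercive operators, and let $g\geq0$ be continuous. If
\[
|\langle A'(\tau)u,w\rangle|\leq g(\tau)\|u\|_{A(\tau)}\|w\|_{A(\tau)}\qquad\text{for all }\tau,u,w,
\]
then $\delta(A(0),A(1))\leq\theta:=\int_0^1g(\tau)\,d\tau$.
\end{lemma}
\begin{proof}
Fix $u$ with $\|u\|_{A(0)}=1$. Writing $A=A(\tau)$, put
\[
d=[A-A(0)]u,\qquad z=\widehat A^{-1}d,\qquad p=\langle\widehat A^{-1}d,d\rangle=\|z\|_A^2.
\]
Since $\langle\widehat Az,u\rangle=\langle d,u\rangle=\|u\|_A^2-1$, we have $\|2u-z\|_A^2=p+4$. Therefore
\[
p'=2\langle A'u,z\rangle-\langle A'z,z\rangle=\langle A'(2u-z),z\rangle\leq g\sqrt{p(p+4)}.
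\]
For $\eta>0$, the derivative of $2\arsinh(\frac12\sqrt{p+\eta})$ is $p'/\sqrt{(p+\eta)(p+\eta+4)}\leq g$. Integrating, using $p(0)=0$ and letting $\eta\downarrow0$, we get $\sqrt{p(1)}\leq2\sinh(\theta/2)$. Finally, at $\tau=1$ we have $|\langle d,w\rangle|=|\langle\widehat Az,w\rangle|\leq\sqrt{p(1)}\,\|w\|_{A(1)}$.
\end{proof}

\section{Semi-local analysis of Newton's method}\label{sec:main}
Let $0<R\leq\infty$. By a \emph{majorant function} we mean a twice continuously differentiable $f:[0,R)\to\mathbb R$ such that
\begin{itemize}
\item[\bf h1)] $f(0)>0$ and $f'(0)=-1$;
\item[\bf h2)] $f'$ is strictly increasing, and $\log(-f')$ is concave on the interval where $f'<0$;
\item[\bf h3)] $f$ has a zero in $(0,R)$.
\end{itemize}
Its smallest zero is denoted by $t_*$. Positive concave functions are log-concave, so {\bf h2} holds whenever $f'$ is convex and strictly increasing. Our main result is the following.

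\begin{theorem}\label{th:main}
Let $\Omega\subseteq H$ be open, $F:\Omega\to H$ continuously differentiable, $T:H\rightrightarrows H$ maximal monotone, and $f$ a majorant function with $B[x_0,t_*]\subset\Omega$. Suppose that $F'(x)$ is monotone for $x\in B(x_0,t_*)$ and that $\langle F'(x_0)u,u\rangle\geq\mu\|u\|^2$ for all $u$, where $\mu>0$. Write $\|u\|_x:=\mu^{-1/2}\|u\|_{F'(x)}$. Assume that
\begin{equation}\label{eq:hyp}
\delta\big(F'(x),F'(y)\big)\leq\log\frac{f'(\|x-x_0\|)}{f'(\|x-x_0\|+\|y-x\|)}
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<t_*$, and that the first Newton iterate satisfies
\begin{equation}\label{eq:first}
\|x_1-x_0\|_{x_0}\leq f(0).
\end{equation}
Then the following statements hold.
\begin{itemize}
\item[(i)] The sequence \eqref{eq:newton} and the sequence $t_0=0$, $t_{k+1}=t_k-f(t_k)/f'(t_k)$ are well defined, and $\{t_k\}$ increases strictly to $t_*$. The sequence $\{x_k\}$ stays in $B(x_0,t_*)$ and converges to a point $x_*$, the only solution of \eqref{eq:ge} in $B[x_0,t_*]$.
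\item[(ii)] For all $k$ we have $\|x_{k+1}-x_k\|\leq t_{k+1}-t_k$ and
\[
\|x_*-x_k\|\leq\varepsilon_k\leq t_*-t_k,\qquad\text{where}\quad
\varepsilon_k:=\frac{t_*-t_k}{t_{k+1}-t_k}\,\frac{\|x_{k+1}-x_k\|_{x_k}}{\sqrt{-f'(t_k)}}.
\]
\item[(iii)] If $f'$ is convex, then $\displaystyle\varepsilon_{k+1}\leq\frac{t_*-t_{k+1}}{(t_*-t_k)^2}\,\varepsilon_k^2\leq\frac12\varepsilon_k$ for all $k$.
\item[(iv)] If $f'(t_*)<0$, then $\{x_k\}$ converges $Q$-quadratically, and for all $k$
\[
\|x_*-x_{k+1}\|_{x_k}\leq\frac{\max_{[t_k,t_*]}f''}{-2f'(t_*)}\,\|x_*-x_k\|\,\|x_*-x_k\|_{x_k}.
\]
\item[(v)] If $f'(t_*)=0$, the convergence is still $Q$-quadratic, unless there is a unit vector $e$ with $x_k=x_0+t_ke$ for all $k$.
\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{eq:hyp} is \eqref{eq:new}, and its right-hand side is $\delta(-f'(r),-f'(r+s))$. By the Cauchy--Schwarz inequality, a sum of monotone mappings that satisfy \eqref{eq:hyp} satisfies it again with the same $f$, however the summands are scaled.
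\end{remark}

In Sections~\ref{sec:basic} and~\ref{sec:conv} the hypotheses of Theorem~\ref{th:main} are in force. Dividing $F$ and $T$ by $\mu$, we assume there that $\mu=1$.

\subsection{Basic results}\label{sec:basic}
Put $m=-f'$. For $t\in[0,t_*)$ we have $f(t)>0$ and, by strict convexity, $f(t)+f'(t)(t_*-t)<0$. Hence $0<m(t)\leq1$ and
\[
t<n_f(t):=t+f(t)/m(t)<t_*.
\]
So $\{t_k\}$ is well defined and strictly increasing. Its limit is $t_*$, because $0<f(t_k)\leq t_{k+1}-t_k\to0$. By {\bf h2},
\begin{equation}\label{eq:logconc}
\frac{m(r)}{m(r+s)}\leq\frac{m(t)}{m(t+s)}\leq\frac{m(t)}{m(v)}\qquad\text{if }0\leq r\leq t,\quad0\leq s\leq v-t,\quad m(v)>0.
\end{equation}

\begin{lemma}\label{le:order}
Let $\|x-x_0\|\leq t$, $\|y-x\|\leq v-t$ and $v<t_*$. Then, for all $u,w\in H$,
\begin{gather}
|\langle[F'(y)-F'(x)]u,w\rangle|\leq\frac{m(t)-m(v)}{\sqrt{m(t)m(v)}}\,\|u\|_x\|w\|_y,\label{eq:a}\\
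\sqrt{m(v)/m(t)}\,\|u\|_x\leq\|u\|_y\leq\sqrt{m(t)/m(v)}\,\|u\|_x,\label{eq:b}\\
\sqrt{m(t)}\,\|u\|\leq\|u\|_x\leq\|u\|_{x_0}/\sqrt{m(t)}.\label{eq:c}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:hyp} and \eqref{eq:logconc}, $\delta(F'(x),F'(y))\leq\log(m(t)/m(v))$. This is \eqref{eq:a}, and Lemma~\ref{le:norms} gives \eqref{eq:b}. For \eqref{eq:c}, apply \eqref{eq:b} to the points $x_0,x$ and the numbers $0,t$, and use $\|u\|\leq\|u\|_{x_0}$.
\end{proof}

We now compare the linearization errors of $F$ and $f$. Let
\[
E_F(x,y):=F(y)-F(x)-F'(x)(y-x),\qquad\omega(t,s):=\int_0^1[m(t)-m(t+\tau s)]\,d\tau.
\]
The function $\omega(t,\cdot)$ vanishes at $0$, is strictly increasing, and is convex if $f'$ is convex. Moreover,
\begin{equation}\label{eq:omega}
s\,\omega(t,s)=f(t+s)-f(t)-f'(t)s.
\end{equation}

\begin{lemma}\label{le:error}
Let $\|x-x_0\|\leq t$, $\|y-x\|\leq s$ and $t+s<t_*$. Then, for all $w\in H$,
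\[
|\langle E_F(x,y),w\rangle|\leq\frac{\omega(t,s)}{\sqrt{m(t)m(t+s)}}\,\|y-x\|_x\|w\|_y\leq\frac{\omega(t,s)}{m(t+s)}\,\|y-x\|_x\|w\|_x.
\]
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$ let $z=x+\tau(y-x)$. Apply \eqref{eq:a} to $x,z$ with the numbers $t,t+\tau s$, and \eqref{eq:b} to $z,y$ with the numbers $t+\tau s,t+s$. This gives
\[
|\langle[F'(z)-F'(x)](y-x),w\rangle|\leq\frac{m(t)-m(t+\tau s)}{\sqrt{m(t)m(t+\tau s)}}\,\|y-x\|_x\,\sqrt{\frac{m(t+\tau s)}{m(t+s)}}\,\|w\|_y.
\]
The two factors $\sqrt{m(t+\tau s)}$ cancel, and integration over $\tau$ yields the first inequality. The second follows from \eqref{eq:b}.
\end{proof}

By \eqref{eq:c}, $F'(x)$ is coercive for $x\in B(x_0,t_*)$. For such $x$, Lemma~\ref{le:minty} provides a unique point $N(x)$ with
\begin{equation}\label{eq:N}
-F(x)-F'(x)(N(x)-x)\in T(N(x)).
\end{equation}
For $t\in[0,t_*)$ and $x\in B[x_0,t]$ define
\[
q(x,t):=\frac{\|N(x)-x\|_x}{\sqrt{m(t)}\,(n_f(t)-t)},\qquad K(t):=\{x\in B[x_0,t]:q(x,t)\leq1\}.
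\]

\begin{lemma}\label{le:inv}
Let $x\in K(t)$, $q=q(x,t)$, $y=N(x)$ and $v=n_f(t)$. Then $\|y-x\|\leq q(v-t)$, $y\in K(v)$ and $q(y,v)\leq q$. If $f'$ is convex, then $q(y,v)\leq q^2$.
\end{lemma}
\begin{proof}
Put $\Delta=v-t$, so that $\|y-x\|_x=\sqrt{m(t)}\,q\Delta$. By \eqref{eq:c}, $\|y-x\|\leq q\Delta$. Hence $y\in B[x_0,v]$ and $z=N(y)$ is defined. By \eqref{eq:N},
\[
E_F(x,y)-F(y)\in T(y),\qquad-F(y)-F'(y)(z-y)\in T(z).
\]
Monotonicity of $T$ gives $\|z-y\|_y^2\leq-\langle E_F(x,y),z-y\rangle$. The first inequality of Lemma~\ref{le:error}, with $s=q\Delta$, and $m(t+s)\geq m(v)$ now yield
\[
\|z-y\|_y\leq\frac{q\Delta\,\omega(t,q\Delta)}{\sqrt{m(v)}}.
\]
By \eqref{eq:omega} and the definition of $n_f$, we have $\Delta\,\omega(t,\Delta)=f(v)=m(v)(n_f(v)-v)$. Consequently
\[
q(y,v)\leq q\,\frac{\omega(t,q\Delta)}{\omega(t,\Delta)}.
\]
The last quotient is at most $1$, and it is at most $q$ when $\omega(t,\cdot)$ is convex.
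\end{proof}

\subsection{Convergence analysis}\label{sec:conv}
\begin{corollary}
Statements (i), (ii) and (iii) of Theorem~\ref{th:main} hold.
\end{corollary}
\begin{proof}
Assumption \eqref{eq:first} says that $x_0\in K(0)$. By Lemma~\ref{le:inv} and induction, $x_{k+1}=N(x_k)$ is defined and $x_k\in K(t_k)$ for all $k$. Moreover, the numbers $q_k=q(x_k,t_k)\leq1$ are nonincreasing, and $\|x_{k+1}-x_k\|\leq q_k(t_{k+1}-t_k)$. Thus $\{x_k\}$ converges to some $x_*\in B[x_0,t_*]$, with
\[
\|x_*-x_k\|\leq\sum_{j\geq k}q_j(t_{j+1}-t_j)\leq q_k(t_*-t_k)=\varepsilon_k.
\]
This proves (ii). Since $T$ has closed graph, passing to the limit in \eqref{eq:newton} shows that $x_*$ solves \eqref{eq:ge}.

Suppose that $y\neq x_*$ is another solution in $B[x_0,t_*]$. The open segment between $x_*$ and $y$ lies in $B(x_0,t_*)$, where $F'$ is coercive. Hence $\langle F(y)-F(x_*),y-x_*\rangle>0$, contrary to the monotonicity of $T$. This completes (i).

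If $f'$ is convex, then $q_{k+1}\leq q_k^2$, which is the first inequality in (iii). By \eqref{eq:omega}, convexity of $f'$ and $m(t_*)\geq0$,
\[
m(t_k)\,\frac{t_*-t_{k+1}}{t_*-t_k}=\omega(t_k,t_*-t_k)\leq\frac{m(t_k)-m(t_*)}2\leq\frac{m(t_k)}2.
\]
Together with $\varepsilon_k\leq t_*-t_k$, this gives the second inequality.
\end{proof}

The remaining statements rest on an estimate for a single step.

\begin{lemma}\label{le:rate}
Let $0\leq t<v\leq t_*$ and $m(v)>0$. If $\|x-x_0\|\leq t$ and $\|x_*-x\|\leq v-t$, then
\[
\|x_*-N(x)\|_x\leq\frac{\max_{[t,v]}f''}{2m(v)}\,\|x_*-x\|\,\|x_*-x\|_x.
\]
\end{lemma}
\begin{proof}
Let $w=x_*-N(x)$ and $s=\|x_*-x\|$. From $-F(x_*)\in T(x_*)$, \eqref{eq:N} and monotonicity, we get $\|w\|_x^2\leq-\langle E_F(x,x_*),w\rangle$. Apply Lemma~\ref{le:error} to the point $x+\tau(x_*-x)$ and the number $\tau s$, and let $\tau\uparrow1$. Then
\[
|\langle E_F(x,x_*),w\rangle|\leq\frac{\omega(t,s)}{m(v)}\,\|x_*-x\|_x\|w\|_x.
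\]
It remains to note that $\omega(t,s)\leq\frac s2\max_{[t,v]}f''$.
\end{proof}

\begin{corollary}
Statements (iv) and (v) of Theorem~\ref{th:main} hold.
\end{corollary}
\begin{proof}
If $m(t_*)>0$, use Lemma~\ref{le:rate} with $x=x_k$, $t=t_k$ and $v=t_*$. By \eqref{eq:c} the norms $\|\cdot\|_{x_k}$ are equivalent to $\|\cdot\|$ uniformly in $k$, so (iv) follows.

If $\|x_*-x_0\|<t_*$, fix $t$ and $v$ with $\|x_*-x_0\|<t<v<t_*$. Lemma~\ref{le:rate} and \eqref{eq:c} apply to $x_k$ for all large $k$, and again give $Q$-quadratic convergence. Otherwise $e=(x_*-x_0)/t_*$ is a unit vector, and
\[
t_*=\sum_k\langle x_{k+1}-x_k,e\rangle\leq\sum_k\|x_{k+1}-x_k\|\leq\sum_k(t_{k+1}-t_k)=t_*.
\]
Equality holds term by term, so $x_{k+1}-x_k=(t_{k+1}-t_k)e$ for all $k$.
\end{proof}

\subsection{Optimality}
Theorem~\ref{th:main} is now proved. Neither {\bf h3} nor the bounds in (ii) can be improved, for any $f$.

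\begin{proposition}\label{pr:sharp}
Let $f\in C^2[0,R)$ satisfy {\bf h1} and {\bf h2}. Take $H=\mathbb R$, $\Omega=(-\infty,R)$, $T\equiv\{0\}$, $x_0=0$ and $\mu=1$. Let $F(x)=-f(x)$ for $x\geq0$ and $F(x)=x-f(0)$ for $x<0$. Then \eqref{eq:first} holds, and \eqref{eq:hyp} holds whenever $f'(|x|+|y-x|)<0$. If {\bf h3} fails, $F$ has no zero. If {\bf h3} holds, every inequality in (ii) is an equality.
\end{proposition}
\begin{proof}
We have $x_1=f(0)$ and $F'(x)=m(x^+)$, where $x^+=\max\{x,0\}$. Since $\min\{x^+,y^+\}\leq|x|$ and $|x^+-y^+|\leq|y-x|$, \eqref{eq:hyp} follows from \eqref{eq:logconc}. Without {\bf h3}, $F<0$ on $\Omega$. With {\bf h3}, $x_k=t_k$ and $x_*=t_*$.
\end{proof}

\subsection{A variant in Banach spaces}
The cancellation in Lemma~\ref{le:error} has a counterpart without monotonicity, in which the regularity constant at $x_0$ is replaced by the one at the current point.

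\begin{theorem}\label{th:banach}
Let $X,Y$ be Banach spaces, $\Omega\subseteq X$ open, $F:\Omega\to Y$ continuously differentiable, $T:X\rightrightarrows Y$, and $f$ a majorant function with $B[x_0,t_*]\subset\Omega$. Suppose that for $x\in B(x_0,t_*)$ the mapping $S_x=(F'(x)+T)^{-1}$ is single-valued and Lipschitz on all of $Y$, with least Lipschitz constant $\lambda(x)$. Assume that $\|x_1-x_0\|\leq f(0)$ and
\begin{equation}\label{eq:banach}
\lambda(y)\|F'(y)-F'(x)\|\leq\frac{f'(r+s)-f'(r)}{-f'(r+s)}
\end{equation}
whenever $r=\|x-x_0\|$ and $s=\|y-x\|$ satisfy $r+s<t_*$. Then \eqref{eq:newton} is well defined and converges to a solution $x_*$ of \eqref{eq:ge}, with $\|x_*-x_k\|\leq t_*-t_k$.
\end{theorem}
\begin{proof}
Let $x,y,t,v$ be as in Lemma~\ref{le:order}, and $D=F'(y)-F'(x)$. Given $z,z'\in Y$, put $a=S_y(z)$ and $a'=S_x(z'-Da)$. Then $a=S_x(z-Da)$ and $a'=S_y(z'+D(a'-a))$. Hence
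\[
\|S_y(z')-S_y(z)\|\leq(1+\lambda(y)\|D\|)\|a'-a\|\leq(1+\lambda(y)\|D\|)\lambda(x)\|z'-z\|.
\]
By \eqref{eq:banach} and \eqref{eq:logconc} we obtain
\begin{equation}\label{eq:lam}
\lambda(y)\|D\|\leq\frac{m(t)-m(v)}{m(v)},\qquad\lambda(y)\leq\frac{m(t)}{m(v)}\lambda(x).
\end{equation}
Suppose that $\|x_k-x_0\|\leq t_k$ and $\|x_{k+1}-x_k\|\leq\Delta:=t_{k+1}-t_k$, as is true for $k=0$. For $\xi=x_k+\tau(x_{k+1}-x_k)$, use the first part of \eqref{eq:lam} for $x_k,\xi$ and the second for $\xi,x_{k+1}$. This gives
\[
\lambda(x_{k+1})\|F'(\xi)-F'(x_k)\|\leq\frac{m(t_k)-m(t_k+\tau\Delta)}{m(t_{k+1})}.
\]
With $z=F'(x_{k+1})x_{k+1}-F(x_{k+1})$, the points $x_{k+2}$ and $x_{k+1}$ are the images of $z$ and $z+E_F(x_k,x_{k+1})$ under $S_{x_{k+1}}$. Therefore
\[
\|x_{k+2}-x_{k+1}\|\leq\lambda(x_{k+1})\|E_F(x_k,x_{k+1})\|\leq\frac{\Delta\,\omega(t_k,\Delta)}{m(t_{k+1})}=t_{k+2}-t_{k+1}.
\]
Convergence and the error bound follow by induction. The graph of $T$ is closed because $S_{x_0}$ is continuous, so the limit is a solution.
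\end{proof}

\begin{remark}
Suppose that $S_{x_0}$ is single-valued and $\lambda$-Lipschitz on $Y$, and that the condition $\lambda\|F'(y)-F'(x)\|\leq f'(r+s)-f'(r)$ of \cite{FerreiraSilva} holds. By the contraction principle, $S_y$ is single-valued on $Y$ and $\lambda(y)\leq\lambda/m(r+s)$, so \eqref{eq:banach} holds. Uniqueness can fail under \eqref{eq:banach} alone: take $F(z)=e^z-1-b$ on $\mathbb C$, $T\equiv\{0\}$, $x_0=0$ and $f(t)=b-1+e^{-t}$, with $b<1$ close to $1$.
\end{remark}

\section{Some special cases}\label{sec:special}
In this section $T$ is again maximal monotone on $H$, and $\langle F'(x_0)u,u\rangle\geq\mu\|u\|^2$ for all $u$, with $\mu>0$. We begin with a pointwise test for \eqref{eq:hyp}.

\begin{lemma}\label{le:point}
Let $f$ be a majorant function and $\gamma=f''/(-f')$. Let $F$ be twice continuously differentiable and monotone on $B(x_0,t_*)$. If
\[
|\langle F''(x)[h,u],w\rangle|\leq\gamma(\|x-x_0\|)\,\|h\|\,\|u\|_{F'(x)}\|w\|_{F'(x)}
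\]
for all $x$ in this ball and all $h,u,w\in H$, then \eqref{eq:hyp} holds.
\end{lemma}
\begin{proof}
Let $r=\|x-x_0\|$ and $\phi(\tau)=\langle F'(x_0+\tau(x-x_0))u,u\rangle$. Then $\phi'(\tau)\geq-r\gamma(\tau r)\phi(\tau)$, so $\phi(1)\geq m(r)\phi(0)$. Thus $F'$ is coercive at each point of the ball. By {\bf h2}, $\gamma$ is nonnegative and nondecreasing. With $s=\|y-x\|$, Lemma~\ref{le:path} therefore applies to $A(\tau)=F'(x+\tau(y-x))$ and $g(\tau)=s\gamma(r+\tau s)$, whose integral is $\log(m(r)/m(r+s))$.
\end{proof}

\subsection{Under the norm majorant condition}
The next result shows that every problem covered by \cite[Theorem~4]{Silva} is covered by Theorem~\ref{th:main}. The inclusion $B[x_0,t_*]\subset\Omega$ is tacit in \cite{Silva}.

\begin{proposition}\label{pr:old}
Let $f$ be a majorant function with $B[x_0,t_*]\subset\Omega$, and let \eqref{eq:old} hold for $r+s<t_*$. Put $Q=F'(x_0)-\mu I$. Then the pair $(F-Q,T+Q)$ has the same solutions and Newton iterates as $(F,T)$, and it satisfies the hypotheses of Theorem~\ref{th:main} with the same $f$.
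\end{proposition}
\begin{proof}
The operator $Q$ is linear, so it cancels in \eqref{eq:ge} and \eqref{eq:newton}. It is monotone, so $T+Q$ is maximal monotone. Let $G=F-Q$. Since $G'(x_0)=\mu I$, the local norm at $x_0$ is $\|\cdot\|$, and \eqref{eq:first} holds. By \eqref{eq:old}, $\|G'(z)-\mu I\|\leq\mu[1-m(\|z-x_0\|)]$ on $B(x_0,t_*)$. Hence $\langle G'(x)u,u\rangle\geq\mu m(r)\|u\|^2$ and $\langle G'(y)w,w\rangle\geq\mu m(r+s)\|w\|^2$. It follows that
\[
|\langle[G'(y)-G'(x)]u,w\rangle|\leq\mu[m(r)-m(r+s)]\|u\|\|w\|\leq\frac{m(r)-m(r+s)}{\sqrt{m(r)m(r+s)}}\|u\|_{G'(x)}\|w\|_{G'(y)},
\]
which is \eqref{eq:hyp} for $G$.
\end{proof}

\begin{remark}\label{re:Q}
Under \eqref{eq:old} with $f'$ convex, \cite{Silva} proves the inequalities in (iii) for the errors $\|x_*-x_k\|$ themselves. That form is false under \eqref{eq:hyp}. Take $T\equiv\{0\}$, $x_0=0$, $\mu=1$, $F(x)=-\log(1-x)-3/8$ on $(-1,1)$ and $f(t)=3/8-t+t^2/2$. Lemma~\ref{le:point} applies and $(t_*-t_1)/t_*^2=1/2$, but $x_1-x_*=-\log(1-x_*)-x_*>x_*^2/2$.
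\end{remark}

\subsection{Under a Lipschitz-type condition}
A constant $\gamma$ corresponds to Lipschitz continuity of $F'$ with respect to $\delta$.

\begin{theorem}\label{th:lip}
Let $F:H\to H$ be monotone and twice continuously differentiable, and suppose that for some $M>0$
\begin{equation}\label{eq:qsc}
|\langle F''(x)[h,u],w\rangle|\leq M\|h\|\,\|u\|_{F'(x)}\|w\|_{F'(x)},\qquad x,h,u,w\in H.
\end{equation}
If $M\|x_1-x_0\|_{x_0}\leq\beta$ for some $\beta\in(0,1)$, then \eqref{eq:newton} converges $Q$-quadratically to a solution $x_*$ of \eqref{eq:ge}, and
\[
M\|x_*-x_k\|\leq a_k,\qquad\text{where}\quad a_0=-\log(1-\beta),\quad a_{k+1}=a_k-1+e^{-a_k}.
\]
These bounds are attained. For $\beta\geq1$ there may be no solution.
\end{theorem}
\begin{proof}
The majorant function $f(t)=(\beta-1+e^{-Mt})/M$ has $\gamma\equiv M$, $f'(t_*)=\beta-1<0$ and $M(t_*-t_k)=a_k$. Apply Lemma~\ref{le:point} and Theorem~\ref{th:main}. For the last two claims take $F(x)=(1-\beta-e^{-Mx})/M$ on $\mathbb R$, $T\equiv\{0\}$, $x_0=0$ and $\mu=1$.
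\end{proof}

\begin{remark}
Let $F=\nabla\varphi$ and $T=\partial\psi$ on $\mathbb R^n$, so that \eqref{eq:newton} is the full-step proximal Newton method. By polarization, \eqref{eq:qsc} is then generalized self-concordance of order $2$ in the sense of \cite[Definition~2]{SunTranDinh}, also called quasi-self-concordance. Sun and Tran-Dinh \cite[Section~4.3]{SunTranDinh} prove convergence when $\beta$ is below approximately $0.35482$. For $\psi=0$, Bach \cite[Proposition~2]{Bach}, whose hypothesis is stated for $h=u=w$, requires $\beta\leq1/2$. In that case the mere existence of a minimizer for $\beta<1$ can be read off his lower Taylor bound; our assertion is that the undamped iteration converges on this whole range.
\end{remark}

\begin{remark}
The gain over \eqref{eq:old} is strict. On $\mathbb R^2$ let $T\equiv\{0\}$, $x_0=0$, $\kappa\geq1$ and
\[
F(\xi_1,\xi_2)=\big(e^{\xi_1}-1-b,\ \kappa(e^{\xi_2}-1)\big).
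\]
Here $\mu=M=1$ and $x_1=(b,0)$, so Theorem~\ref{th:lip} applies for all $b\in(0,1)$. Any $f$ satisfying \eqref{eq:old} has $f(t)\geq b-t+\kappa t^2/2$ on $[0,t_*]$, which forces $b\leq1/(2\kappa)$. Rescaling removes $\kappa$ but does not close the gap, since $F'(x_0)^{-1}[F'(x_1)-F'(x_0)]$ has the eigenvalue $e^b-1$. For $\log2<b<1$, the perturbation estimate on which \cite{ArgyrosGeorge,FerreiraSilva,Silva} rest thus fails at $x_1$, whatever norm, majorant function or restricted domain is chosen.
\end{remark}

\subsection{Under a Smale-type condition}
Smale's test \cite{Smale}, and its version for \eqref{eq:ge} in \cite{Silva}, involve all higher derivatives of $F$ at $x_0$. For holomorphic monotone mappings none of them is needed, because \eqref{eq:hyp} holds automatically. Let $H$ be a complex Hilbert space with inner product $(\cdot,\cdot)$, linear in the first variable. Monotonicity refers to $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$.

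\begin{theorem}\label{th:hol}
Let $F:B(x_0,R)\to H$ be holomorphic and monotone, with $R<\infty$. Suppose that $b>0$ and
\[
\|x_1-x_0\|_{x_0}\leq b<(2\log2-1)R.
\]
Then Theorem~\ref{th:main} applies with $f(t)=b+t-2R\log(1+t/R)$, and $f'(t_*)<0$. In particular, \eqref{eq:newton} converges $Q$-quadratically to a solution of \eqref{eq:ge}. The constant $2\log2-1$ is optimal.
\end{theorem}
\begin{proof}
We have $-f'(t)=(R-t)/(R+t)$, and $\gamma(t)=2R/(R^2-t^2)$ is positive and increasing. Also $f(t)\to b-(2\log2-1)R<0$ as $t\uparrow R$. So $f$ is a majorant function with $t_*<R$ and $f'(t_*)<0$. It remains to check the inequality of Lemma~\ref{le:point}.

We first recall the operator form of Carath\'eodory's inequality. Let $G$ be a holomorphic function on the unit disc whose values are monotone operators. For $0<\rho<1$, the power series of $G$ gives
\[
\rho\,G'(0)=\frac1\pi\int_0^{2\pi}\widehat G(\rho e^{i\alpha})e^{-i\alpha}\,d\alpha,\qquad
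\widehat G(0)=\frac1{2\pi}\int_0^{2\pi}\widehat G(\rho e^{i\alpha})\,d\alpha.
\]
Apply the Cauchy--Schwarz inequality to the positive forms $\widehat G(\rho e^{i\alpha})$ and then to the integral. Letting $\rho\uparrow1$, we obtain
\begin{equation}\label{eq:car}
|(G'(0)u,w)|\leq2\|u\|_{G(0)}\|w\|_{G(0)}.
\end{equation}

Now let $r=\|x-x_0\|<R$, $\|h\|=1$, $a=(x-x_0,h)$ and $c=(R^2-r^2+|a|^2)^{1/2}\leq R$. The point $x+\zeta h$ lies in $B(x_0,R)$ exactly when $|\zeta+a|<c$. The M\"obius map $\chi(\zeta)=(c^2-|a|^2)\zeta/(c+\bar a\zeta)$ sends the unit disc onto this disc, with $\chi(0)=0$ and $\chi'(0)=(R^2-r^2)/c\geq(R^2-r^2)/R$. Applying \eqref{eq:car} to $G(\zeta)=F'(x+\chi(\zeta)h)$ gives
\[
|\langle F''(x)[h,u],w\rangle|\leq\frac{2R}{R^2-r^2}\|u\|_{F'(x)}\|w\|_{F'(x)},
\]
as required.

For optimality take $H=\mathbb C$, $T\equiv\{0\}$, $x_0=0$, $\mu=1$ and $F(z)=2R\log(1+z/R)-z-b$. Then $x_1=b$, and $F'(z)=(R-z)/(R+z)$ has positive real part, so $F$ is strictly monotone. A zero of $F$ is therefore unique, and it is real because $F(\bar z)=\overline{F(z)}$. If $b\geq(2\log2-1)R$, then $F<0$ on $(-R,R)$, so there is no zero.
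\end{proof}

\begin{remark}
The constant $2\log2-1\approx0.386$ and the extremal function are those of MacGregor's covering theorem for scalar functions whose derivative has positive real part \cite{MacGregor}. Theorem~\ref{th:hol} shows that the same constant governs Newton's method, in any dimension and for any maximal monotone $T$. Condition \eqref{eq:old} reaches less than half of it. Indeed, for $F'(z)=(R+z)/(R-z)$ and $x_0=0$ it forces $-f'(t)\leq1-2t/(R-t)$, so that $f$ can vanish only if
\[
f(0)\leq\int_0^{R/3}\Big(1-\frac{2t}{R-t}\Big)\,dt=\Big(1-2\log\frac32\Big)R\approx0.189\,R.
\]
\end{remark}

\section{Final remarks}\label{sec:final}
Kantorovich's criterion, that the majorant function has a zero, remains sufficient and optimal when the variation of $F'$ is measured relative to $F'$ itself. The weaker form of {\bf h2} is essential for the applications, since $f'$ is strictly concave in both Theorem~\ref{th:lip} and Theorem~\ref{th:hol}.

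The results have three limits. The explicit one-step estimates hold for the computable bounds $\varepsilon_k$ or in local norms, for the reason given in Remark~\ref{re:Q}. Theorem~\ref{th:banach} assumes global regularity of the linearizations, so it does not cover the localized settings of \cite{Cibulka,FerreiraSilva}. Finally, optimality refers to the class described by a single majorant function; criteria that use further data, such as a separate center majorant, may apply to problems outside it.

\begin{thebibliography}{99}
\bibitem{Accelerated} \emph{Accelerated second-order methods for monotone equations under higher-order smoothness}, arXiv:2612.10213 (2026).
\bibitem{ArgyrosGeorge} I.~K. Argyros and S. George, Expanding the applicability of the Kantorovich's theorem for solving generalized equations using Newton's method, \emph{Int. J. Appl. Comput. Math.} 3 (2017), 3295--3304.
\bibitem{Bach} F. Bach, Self-concordant analysis for logistic regression, \emph{Electron. J. Stat.} 4 (2010), 384--414.
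\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{Cibulka} R. Cibulka, A.~L. Dontchev, J. Preininger, T. Roubal and V. Veliov, Kantorovich-type theorems for generalized equations, \emph{J. Convex Anal.} 25 (2018), 459--486.
\bibitem{Deuflhard} P. Deuflhard, \emph{Newton Methods for Nonlinear Problems}, Springer, 2004.
\bibitem{FerreiraSilva} O.~P. Ferreira and G.~N. Silva, Kantorovich's theorem on Newton's method for solving strongly regular generalized equation, \emph{SIAM J. Optim.} 27 (2017), 910--926; arXiv:1604.04569.
\bibitem{FerreiraSvaiter} O.~P. Ferreira and B.~F. Svaiter, Kantorovich's majorants principle for Newton's method, \emph{Comput. Optim. Appl.} 42 (2009), 213--229.
\bibitem{Josephy} N.~H. Josephy, \emph{Newton's method for generalized equations}, Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, 1979.
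\bibitem{Kantorovich} L.~V. Kantorovich, On Newton's method for functional equations, \emph{Dokl. Akad. Nauk SSSR} 59 (1948), 1237--1240.
\bibitem{MacGregor} T.~H. MacGregor, Functions whose derivative has a positive real part, \emph{Trans. Amer. Math. Soc.} 104 (1962), 532--537.
\bibitem{Miel} G.~J. Miel, Majorizing sequences and error bounds for iterative methods, \emph{Math. Comp.} 34 (1980), 185--202.
\bibitem{NN} Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{Robinson72} S.~M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, \emph{Numer. Math.} 19 (1972), 341--347.
\bibitem{Robinson80} S.~M. Robinson, Strongly regular generalized equations, \emph{Math. Oper. Res.} 5 (1980), 43--62.
\bibitem{Roubal} T. Roubal, On semilocal convergence of a semismooth$^*$ Newton method, arXiv:2611.32177 (2026).
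\bibitem{Siegel} C.~L. Siegel, Symplectic geometry, \emph{Amer. J. Math.} 65 (1943), 1--86.
\bibitem{Silva} G.~N. Silva, Kantorovich's theorem on Newton's method for solving generalized equations under the majorant condition, arXiv:1603.04782 (2016).
\bibitem{Smale} S. Smale, Newton's method estimates from data at one point, in \emph{The Merging of Disciplines}, Springer, 1986, 185--196.
\bibitem{SunTranDinh} T. Sun and Q. Tran-Dinh, Generalized self-concordant functions: a recipe for Newton-type methods, \emph{Math. Program.} 178 (2019), 145--213; arXiv:1703.04599.
\bibitem{TranDinhSunLu} Q. Tran-Dinh, T. Sun and S. Lu, Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms, arXiv:1707.07403 (2017).
\bibitem{Uko} L.~U. Uko, Generalized equations and the generalized Newton method, \emph{Math. Programming} 73 (1996), 251--268.
\bibitem{UkoArgyros} L.~U. Uko and I.~K. Argyros, Generalized equations, variational inequalities and a weak Kantorovich theorem, \emph{Numer. Algorithms} 52 (2009), 321--333.
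\bibitem{Wang} X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, \emph{Math. Comp.} 68 (1999), 169--186.
\bibitem{Zabrejko} P.~P. Zabrejko and D.~F. Nguen, The majorant method in the theory of Newton--Kantorovich approximations and the Pt\'ak error estimates, \emph{Numer. Funct. Anal. Optim.} 9 (1987), 671--684.
\end{thebibliography}

\end{document}
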